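\documentclass[11pt]{article}
\usepackage[a4paper,margin=28mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}

\newcommand{\NN}{\mathbb{N}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\TT}{\mathcal{T}}
\newcommand{\m}[1]{\mathsf{#1}}
\renewcommand{\geq}{\geqslant}
\renewcommand{\leq}{\leqslant}

\title{Four Rules Separate Polynomial Termination\\
over the Naturals from the Reals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Termination of a term rewrite system can often be shown by interpreting
its function symbols as polynomials. The carrier may be the natural
numbers, or the set of all non-negative rationals or reals with a fixed
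minimal decrease. Neurauter and Middeldorp proved that some systems
admit such a proof over the naturals but over neither of the other two
carriers. We give a short and self-contained proof of their theorem,
based on a system with four rules, three unary symbols and one constant.
A single inequality for non-negative quadratics replaces their exact
interpolation argument. The same system has no incremental proof over
the reals or rationals either. A variant with five rules reproves their
second separation: it is polynomially terminating over the naturals and
over the reals but not, even incrementally, over the rationals.
\end{abstract}

\section{Introduction}

A polynomial interpretation proves termination of a term rewrite system
(TRS) by assigning monotone polynomials to the function symbols in such
a way that every rule decreases the value of a term. The version over
$\NN$ goes back to Lankford~\cite{L79}, and real polynomials were
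proposed by Dershowitz~\cite{D79}. In the setting studied here, which
derives from Hofbauer~\cite{H01} and Lucas~\cite{L05}, an interpretation
over $\QQ$ or $\RR$ acts on all non-negative numbers of that field, and a
decrease counts only if it is at least some fixed $\delta > 0$.

Lucas~\cite{L06} showed that passing from $\NN$ to $\QQ$, and again from
$\QQ$ to $\RR$, brings new TRSs within reach of the method. Neurauter and
Middeldorp~\cite{NM10,NM14} discovered that TRSs are lost as well. Their
main theorem states that some TRS is polynomially terminating over $\NN$
but not over $\RR$ or $\QQ$. In~\cite{NM14} they also construct a TRS
that is polynomially terminating over $\NN$ and $\RR$ but not over $\QQ$,
and two further TRSs that give the same separations for incremental
proofs, in which rules are removed in stages. We know of no later
simplification of these proofs.

Their proof of the main theorem uses twelve rules. It forces a symbol
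$\m{s}$ to be a translation $x + s_0$, a binary symbol to be addition and
a symbol $\m{f}$ to be quadratic. A lower bound on the leading coefficient
of $\m{f}$ then leads to the equality $s_0 = \delta$. This turns five rules
into exact interpolation conditions, whose solution is negative on an
interval.

In this article we show that an estimate for $\m{f}$ is enough. We need
no binary symbol, no lower bound on the leading coefficient beyond its
sign, no equality $s_0 = \delta$ and no interpolation. Since the estimate
does not involve $\delta$, the same TRS settles the incremental case. The
second separation reduces to the first. Table~\ref{tab:sizes} compares the
constructions.

\begin{table}[ht]
\centering
\begin{tabular}{l|cc|c}
& \cite{NM14}, direct & \cite{NM14}, incremental & here, both \\ \hline
$\NN$ but not $\RR$ or $\QQ$ & 12 & 12 & 4 \\
$\NN$ and $\RR$ but not $\QQ$ & 26 & 20 & 5
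\end{tabular}
\caption{Number of rules in the separating TRSs.}
\label{tab:sizes}
\end{table}

Three ideas are taken from \cite{NM10,NM14}. The first is to use a
quadratic that is admissible over $\NN$ but negative somewhere between $0$
and $1$. The second is to constrain degrees and slopes by rules like
$\m{g}(\m{s}(x)) \to \m{s}(\m{s}(\m{g}(x)))$ and
$\m{g}(x) \to \m{h}(x,x)$. Our rules \eqref{r1}, \eqref{r2} and
\eqref{r5} are variants of theirs, and similar rules occur
in~\cite{NMZ10,MMT23}. The third, needed only for the second separation,
is to multiply a constraint by a factor that can vanish over $\RR$ but not
over $\QQ$. What we add is the degree bound obtained from the opposed
rules \eqref{r2} and \eqref{r3}, the estimate in Lemma~\ref{lem:key}, and
the reduction in Lemma~\ref{lem:reduction}. No result of the cited papers
is assumed in our proofs.

Section~\ref{sect:prelim} fixes the definitions, and
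Section~\ref{sect:main} contains the complete proof of the main theorem.
Section~\ref{sect:second} derives the second separation.
Section~\ref{sect:inc} extends both to incremental proofs. In
Section~\ref{sect:conclusion} we show that no finite TRS with unary
symbols only can witness the main theorem.

\section{Preliminaries}
\label{sect:prelim}

For background on term rewriting see~\cite{BN98}. All signatures and TRSs
in this article are finite, and $\m{s}^n(t)$ denotes the $n$-fold
application of $\m{s}$ to $t$. For $D \in \{\NN,\QQ,\RR\}$ let
$D_0 = \{x \in D \mid x \geq 0\}$. The following notions are those
of~\cite{NM14}.

\begin{defi}
A \emph{polynomial interpretation over $D$} consists of a positive number
$\delta \in D$ and, for each $n$-ary symbol $\m{f}$, a polynomial
$\m{f}_D$ with coefficients in $D$ that maps $D_0^n$ into $D_0$. For
$D = \NN$ we fix $\delta = 1$ and allow coefficients in $\ZZ$. The
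interpretation is \emph{strictly monotone} if, on $D_0^n$, raising any one
argument of any $\m{f}_D$ by at least $\delta$ raises its value by at least
$\delta$.
\end{defi}

Composing these polynomials gives a polynomial $[t]$ for each term $t$.

\begin{defi}
An interpretation is \emph{compatible} with a rule $\ell \to r$ if
$[\ell] - [r] \geq \delta$ for all values of the variables in $D_0$, and
\emph{weakly compatible} with it if $[\ell] - [r] \geq 0$ for all such
values. It is (weakly) compatible with a TRS if it is so with each rule.
A TRS is \emph{polynomially terminating over $D$} if some strictly
monotone polynomial interpretation over $D$ is compatible with it.
\end{defi}

We use two elementary facts.
\begin{itemize}
\item[(a)]
In a strictly monotone interpretation, the polynomial $u$ of a unary
symbol satisfies $u(n\delta) \geq n\delta$ for all $n \in \NN$. So it has
positive degree and a positive leading coefficient. If
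$u(x) = u_1x + u_0$, then $u_0 = u(0) \geq 0$, and $u_1 \geq 1$ because
$u_1\delta = u(\delta) - u(0) \geq \delta$.
\item[(b)]
Let $P$ and $Q$ be univariate polynomials with positive leading
coefficients such that $P \geq Q$ on $D_0$. Letting the argument grow
shows that $\deg P \geq \deg Q$ and that, if the degrees agree, the leading
coefficient of $P$ is at least that of $Q$.
\end{itemize}

\begin{rem}
It matters that the carrier is all of $D_0$. Lucas~\cite{L06} also admits
subsets such as $\NN \subseteq \RR$ as carriers. Under that convention an
interpretation over $\NN$ is an interpretation over $\QQ$ and $\RR$, and
the separations below do not hold, as is pointed out in~\cite{NM14}.
\end{rem}

\section{Polynomial Termination over $\NN$ vs.\ $\RR$}
\label{sect:main}

\subsection{Motivation}

The polynomial $8x^2 - 7x$ is non-negative and strictly increasing on
$\NN$, and its values at $0$, $1$, $2$ are $0$, $1$, $18$. A quadratic $f$
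that is non-negative on $\QQ_0$ cannot jump like this. If $f(0) \leq f(1)$,
then $f(\frac12 + t)$ has non-negative coefficients as a polynomial in
$t$. Tripling $t$ from $\frac12$ to $\frac32$ therefore multiplies its value
by at most nine, so that
\[
f(2) \leq 9f(1).
\]
It thus suffices to force a symbol to be quadratic and to demand a jump by
a factor greater than nine. Let $\TT_1$ be the TRS
\begin{align}
\m{g}(\m{s}(x)) &\to \m{s}^3(\m{g}(x)) \label{r1} \\
\m{f}(\m{s}(\m{g}(x))) &\to \m{g}^2(\m{f}(x)) \label{r2} \\
\m{g}^2(\m{f}(\m{s}(x))) &\to \m{f}(\m{g}(x)) \label{r3} \\
\m{f}(\m{s}^2(\m{g}(\m{0}))) &\to
\m{s}(\m{g}^2(\m{f}(\m{s}(\m{g}(\m{0}))))) \label{r4}
\end{align}
Rules \eqref{r1} and \eqref{r2} make $\m{s}$ a translation and $\m{g}$ a
linear function of slope at least three. Rules \eqref{r2} and \eqref{r3}
say that one $\m{g}$ below $\m{f}$ is asymptotically worth two above it,
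which makes $\m{f}$ quadratic. Rule \eqref{r4} demands the jump.

\subsection{Main Theorem}

\begin{lem}
\label{lem:nat}
Some strictly monotone polynomial interpretation over $\NN$ is compatible
with $\TT_1$.
\end{lem}
\begin{proof}
Take
\[
\m{0}_\NN = 0 \qquad \m{s}_\NN(x) = x + 1 \qquad \m{g}_\NN(x) = 4x \qquad
\m{f}_\NN(x) = 8x^2 - 7x.
\]
Since $\m{f}_\NN(0) = 0$ and $\m{f}_\NN(x+1) - \m{f}_\NN(x) = 16x + 1$, this
is a strictly monotone interpretation over $\NN$. The four rules become
\begin{align*}
4x + 4 &> 4x + 3 \\
128x^2 + 36x + 1 &> 128x^2 - 112x \\
128x^2 + 144x + 16 &> 128x^2 - 28x \\
18 &> 17
\end{align*}
and these hold for every $x \in \NN$.
\end{proof}

When analysing a given interpretation over $D$, we write $s$, $g$, $f$ and
$z$ for $\m{s}_D$, $\m{g}_D$, $\m{f}_D$ and $\m{0}_D$.

\begin{lem}
\label{lem:shape}
Suppose a strictly monotone polynomial interpretation over $\QQ$ or $\RR$
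is weakly compatible with \eqref{r1}--\eqref{r3}. Then
\[
s(x) = x + s_0 \qquad\text{and}\qquad g(x) = g_1x + g_0
\]
with $s_0, g_0 \geq 0$ and $g_1 \geq 1$. If $s_0 > 0$ then $g_1 \geq 3$, and
if $g_1 > 1$ then $\deg f = 2$.
\end{lem}
\begin{proof}
We apply facts (a) and (b). Comparing degrees in \eqref{r1} and
\eqref{r2} gives
\[
\deg g \cdot \deg s \geq (\deg s)^3 \cdot \deg g
\qquad\text{and}\qquad
\deg f \cdot \deg s \cdot \deg g \geq (\deg g)^2 \cdot \deg f.
\]
Hence $\deg s = 1$ and then $\deg g = 1$. Write $s(x) = s_1x + s_0$ and
$g(x) = g_1x + g_0$, where $s_1, g_1 \geq 1$ and $s_0, g_0 \geq 0$. The leading
coefficients in \eqref{r1} satisfy $g_1s_1 \geq s_1^3g_1$, so $s_1 = 1$.
Now \eqref{r1} reduces to $g_1s_0 \geq 3s_0$, so $s_0 > 0$ implies
$g_1 \geq 3$. Finally, with $d = \deg f$, the leading coefficients in
\eqref{r2} and \eqref{r3} give $g_1^d \geq g_1^2$ and $g_1^2 \geq g_1^d$.
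So $g_1 > 1$ implies $d = 2$.
\end{proof}

\begin{lem}
\label{lem:key}
If a strictly monotone polynomial interpretation over
$D \in \{\QQ,\RR\}$ is weakly compatible with $\TT_1$, then $s(x) = x$.
\end{lem}
\begin{proof}
Suppose $s_0 > 0$. By Lemma~\ref{lem:shape}, $f$ is quadratic and
$g(x) \geq 3x$ on $D_0$. Put $p = g(z) + s_0$, so that $p - z \geq s_0$.
Rule \eqref{r2} at $x = z$ and rule \eqref{r4} give
\begin{equation}
\tag{$*$}\label{eq:jump}
f(p) \geq f(z) \qquad\text{and}\qquad f(p + s_0) \geq 9f(p) + s_0.
\end{equation}
Let $m = (p+z)/2$ and $e = (p-z)/2$. Then $z = m - e$, $p = m + e$ and
$0 < s_0 \leq 2e$. Expand $f$ at $m$:
\[
f(m + t) = at^2 + bt + c.
\]
Here $a > 0$ by fact (a), $b \geq 0$ because $2be = f(p) - f(z)$, and
$c = f(m) \geq 0$ because $m \in D_0$. Consequently
\[
f(p + s_0) \leq f(m + 3e) = 9ae^2 + 3be + c
\leq 9(ae^2 + be + c) = 9f(p),
\]
which contradicts \eqref{eq:jump}.
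\end{proof}

\begin{thm}
\label{thm:main}
The four-rule TRS $\TT_1$ is polynomially terminating over $\NN$, but
neither over $\RR$ nor over $\QQ$.
\end{thm}
\begin{proof}
The first claim is Lemma~\ref{lem:nat}. By Lemma~\ref{lem:key}, a
compatible strictly monotone interpretation over $\RR$ or $\QQ$ would have
$s(x) = x$. Both sides of \eqref{r1} would then equal $g(x)$, contradicting
compatibility.
\end{proof}

\begin{rem}
The one step that fails over $\NN$ is $f(m) \geq 0$, since the midpoint $m$
need not belong to the carrier. For the interpretation of
Lemma~\ref{lem:nat} we have $m = \frac12$ and $f(m) = -\frac32$.
\end{rem}

\section{Polynomial Termination over $\NN$ and $\RR$ vs.\ $\QQ$}
\label{sect:second}

We now weaken rule \eqref{r4} so that real interpretations can escape it
while rational ones cannot. Following the idea of
\cite[Section~5]{NM14}, we multiply its constraint by a factor that
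vanishes only at irrational parameters. We obtain this factor from the two
slopes of one binary symbol $\m{h}$, and neither slope has to be
determined.

Let $C(t,u)$ abbreviate the term $\m{h}(\m{h}(t,u),\m{h}(u,u))$. If
$\m{h}$ is interpreted by $\alpha x + \beta y + \gamma$, then $[C(t,u)]$ is
$\alpha^2[t] + (2\alpha\beta + \beta^2)[u]$ plus a constant independent of
$t$ and $u$. Hence
\begin{equation}
\tag{$**$}\label{eq:swap}
[C(t,u)] - [C(u,t)] = \tau \cdot ([t] - [u])
\qquad\text{where}\quad \tau = (\alpha - \beta)^2 - 2\beta^2.
\end{equation}
Let $\ell = \m{f}(\m{s}^2(\m{g}(y)))$ and let $r$ be the right-hand side of
\eqref{r4}. Thus \eqref{r4} arises from $\ell \to r$ by substituting
$\m{0}$ for $y$. The TRS $\TT_2$ consists of \eqref{r1}--\eqref{r3} and
\begin{align}
\m{g}(\m{s}(x)) &\to \m{h}(x,x) \label{r5} \\
\m{s}(\m{f}(\m{h}(x,C(\ell,r)))) &\to \m{f}(\m{h}(x,C(r,\ell))) \label{r6}
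\end{align}

\begin{lem}
\label{lem:natreal}
Over each of $\NN$ and $\RR$, some strictly monotone polynomial
interpretation is compatible with $\TT_2$.
\end{lem}
\begin{proof}
Over $\NN$, extend the interpretation of Lemma~\ref{lem:nat} by
$\m{h}_\NN(x,y) = 3x + y$. Rule \eqref{r5} becomes $4x + 4 > 4x$. We have
$\tau = 2$ and $[\ell] \geq 18 > 17 = [r]$, so $[C(\ell,r)] > [C(r,\ell)]$
by \eqref{eq:swap}. Monotonicity now gives compatibility with \eqref{r6}.

Over $\RR$, take $\delta = 1$ and
\begin{gather*}
\m{0}_\RR = 0 \qquad \m{s}_\RR(x) = x + 1 \qquad \m{g}_\RR(x) = 4x \\
\m{f}_\RR(x) = x^2 \qquad \m{h}_\RR(x,y) = (1 + \sqrt2)x + y.
\end{gather*}
This interpretation is strictly monotone, as $(x+t)^2 - x^2 \geq 1$ for
$x \geq 0$ and $t \geq 1$. Here $\tau = 0$, so
$[C(\ell,r)] = [C(r,\ell)]$. In the rules \eqref{r1}, \eqref{r2},
\eqref{r3}, \eqref{r5} and \eqref{r6}, the left-hand side exceeds the
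right-hand side by
\[
1, \qquad 8x + 1, \qquad 32x + 16, \qquad (2 - \sqrt2)x + 4, \qquad 1,
\]
respectively. Each of these is at least $1$ on $\RR_0$.
\end{proof}

\begin{lem}
\label{lem:reduction}
A strictly monotone polynomial interpretation over $\QQ$ that is weakly
compatible with $\TT_2$ is weakly compatible with $\TT_1$.
\end{lem}
\begin{proof}
Only rule \eqref{r4} has to be checked. Lemma~\ref{lem:shape} applies, and
we write $h$ for $\m{h}_\QQ$. For $x, y \in \QQ_0$, strict monotonicity and
\eqref{r5} give
\[
0 \leq h(x,y) \leq h(x + y + \delta,\, x + y + \delta)
\leq g(x + y + \delta + s_0).
\]
Suppose $h$ has total degree $k \geq 2$. Its homogeneous part of degree $k$
is non-zero at some $(x,y) \in \QQ_0^2$. Then $h(tx,ty)$ has degree $k$ in
$t$, which contradicts these bounds for large $t$ because $g$ is linear.
Hence $h(x,y) = \alpha x + \beta y + \gamma$, with $\alpha, \beta \geq 1$ by
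strict monotonicity. Rule \eqref{r5} yields
$g_1 \geq \alpha + \beta > 1$, so $f$ is quadratic, with leading coefficient
$a > 0$, say. As $\alpha$ and $\beta$ are rational and $\sqrt2$ is not, we
have $\tau \neq 0$.

Fix $y \in \QQ_0$. Rule \eqref{r6} states that
\[
s_0 + f(\alpha x + v) - f(\alpha x + w) \geq 0
\qquad\text{for all } x \in \QQ_0,
\]
where $v = \beta[C(\ell,r)] + \gamma$ and $w = \beta[C(r,\ell)] + \gamma$. The
quadratic terms cancel, so the coefficient $2a\alpha(v - w)$ of $x$ must be
non-negative. By \eqref{eq:swap} this means that
$\tau \cdot ([\ell] - [r]) \geq 0$, and this holds for every $y \in \QQ_0$.
For large $y$ we have $[\ell] > [r]$, whence $\tau > 0$. Taking $y = z$ now
gives weak compatibility with \eqref{r4}.
\end{proof}

\begin{thm}
\label{thm:second}
The five-rule TRS $\TT_2$ is polynomially terminating over $\NN$ and over
$\RR$, but not over $\QQ$.
\end{thm}
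\begin{proof}
The positive claims are Lemma~\ref{lem:natreal}. By
Lemmata~\ref{lem:reduction} and~\ref{lem:key}, a compatible strictly
monotone interpretation over $\QQ$ would have $s(x) = x$, which again
contradicts compatibility with \eqref{r1}.
\end{proof}

\section{Incremental Termination Proofs}
\label{sect:inc}

An incremental proof removes some of the rules with one interpretation and
treats the others afresh. We recall the definition from
\cite[Section~6]{NM14}. An interpretation is \emph{weakly monotone} if its
polynomials are non-decreasing in each argument on the carrier.

\begin{defi}
The TRSs that are \emph{incrementally polynomially terminating over $D$}
are defined inductively. A TRS $\mathcal{R}$ has this property if it is
polynomially terminating over $D$. It also has the property if some weakly
and strictly monotone polynomial interpretation over $D$ is weakly
compatible with $\mathcal{R}$ and compatible with a non-empty
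$\mathcal{S} \subsetneq \mathcal{R}$ such that
$\mathcal{R} \setminus \mathcal{S}$ has the property.
\end{defi}

In both cases a non-empty TRS needs a strictly monotone interpretation
that is weakly compatible with all its rules and compatible with at least
one. For our systems this first step is already impossible.

\begin{lem}
\label{lem:equal}
If a strictly monotone polynomial interpretation over $\QQ$ or $\RR$ is
weakly compatible with $\TT_1$, then $s_0 = g_0 = 0$ and the two sides of
each rule of $\TT_1$ have the same interpretation.
\end{lem}
\begin{proof}
Lemma~\ref{lem:key} gives $s(x) = x$, which settles \eqref{r1}. Rules
\eqref{r2} and \eqref{r3} now read $f(g(x)) \geq g(g(f(x))) \geq f(g(x))$, so
both are equalities. With $w = f(g(z))$, rule \eqref{r4} reads
$w \geq g(g(w))$. Since $g(g(w)) \geq w + g_0$ by Lemma~\ref{lem:shape}, this
is an equality too, and $g_0 = 0$.
\end{proof}

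\begin{thm}
\label{thm:inc}
The TRS $\TT_1$ is incrementally polynomially terminating neither over
$\RR$ nor over $\QQ$, and $\TT_2$ is not incrementally polynomially
terminating over $\QQ$.
\end{thm}
\begin{proof}
For $\TT_1$ this follows at once from Lemma~\ref{lem:equal}. Consider a
strictly monotone interpretation over $\QQ$ that is weakly compatible with
$\TT_2$. By Lemma~\ref{lem:reduction} we may apply Lemma~\ref{lem:equal}.
So \eqref{r1}--\eqref{r3} are equalities, and the left-hand side of
\eqref{r5} is $0$ at $x = 0$. At $y = z$ we have $[\ell] = [r]$, so the two
sides of \eqref{r6} agree there. Hence the interpretation is compatible
with no rule of $\TT_2$.
\end{proof}

A direct proof is in particular an incremental one. Together with
Lemmata~\ref{lem:nat} and~\ref{lem:natreal}, Theorem~\ref{thm:inc}
therefore gives both incremental separations of
\cite[Sections~6.1 and~6.2]{NM14}. It gives them in a stronger form, since
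the positive claims need only a single interpretation.

\section{Concluding Remarks}
\label{sect:conclusion}

We have derived both separations of Neurauter and Middeldorp, for direct
and for incremental proofs, from one estimate for non-negative quadratics.
The interpretation in Lemma~\ref{lem:nat} has one non-linear polynomial,
and the signature of $\TT_1$ has one symbol that is not unary. The former is
unavoidable, because a termination proof by linear polynomials over $\NN$
remains valid over $\QQ$ and $\RR$ \cite[Section~7]{NM14}. We close by
showing that the latter is unavoidable as well. The proof uses the standard
device of shifting the carrier (see, e.g.,~\cite{CMTU05}).

\begin{lem}
If a finite TRS has only unary function symbols and is polynomially
terminating over $\NN$, then it is polynomially terminating over $\QQ$ and
over $\RR$.
\end{lem}
\begin{proof}
Given a compatible strictly monotone interpretation over $\NN$, consider
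the finitely many univariate polynomials
\[
\m{f}_\NN(x) - x, \qquad \m{f}_\NN'(x) - 1, \qquad [\ell](x) - [r](x) - 1,
\]
where $\m{f}$ ranges over the symbols and $\ell \to r$ over the rules. Each
of them is non-negative for all sufficiently large real $x$. For the first
and third kind this holds because they are non-negative on $\NN$. For the
second it holds because $\m{f}_\NN$ has positive degree and a positive
integer as leading coefficient. Choose $M \in \NN$ such that all of them are
non-negative on $[M,\infty)$. For $D \in \{\QQ,\RR\}$ put $\delta = 1$ and
$\m{f}_D(x) = \m{f}_\NN(x + M) - M$. These polynomials map $D_0$ into $D_0$,
and they are strictly monotone since their derivatives are at least $1$ on
$\RR_0$. The new interpretation of a term $t$ is $[t](x + M) - M$, so every
rule decreases the value by at least $1$.
\end{proof}

We do not know the least number of rules in a TRS that is polynomially
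terminating over $\NN$ but not over $\RR$.

\end{document}
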